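# Adversarial Bandit Sequential Posted Pricing via Time-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit sequential posted pricing, a seller offers an item to a sequence of buyers on each of $T$ days and observes only the daily revenue. Singla and Wang gave no-regret algorithms for independent values with fixed distributions. They also showed that adversarial values force linear regret, already for two buyers in a fixed order. We study adversarial values under the standard arrival model of revenue management, in which buyers visit at Poisson times and the seller posts a price path for the day.

We show that the minimax regret with $n\ge 2$ buyers is $\widetilde\Theta(\min\{n^{1/7}T^{5/7},\,T^{3/4}\})$. The $T^{3/4}$ upper bound needs no assumption on the demand or the size of the market, and it holds per unit for any inventory. Our algorithms use the fact that the revenue of a markdown schedule is concave in the time spent at each price. Our lower bound hides good prices in the correlation between the buyers' value and their number, and it holds even when the days are i.i.d.

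## 1 Introduction

In Sequential Posted Pricing (SPP), a seller makes take-it-or-leave-it offers to arriving buyers until one accepts [CHMS10]. Good prices depend on the demand, which the seller usually has to learn from past sales. Singla and Wang [SW24] studied this task when revenue is the only feedback. They obtained regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$ for $n$ regular buyers and $\widetilde O(\mathrm{poly}(n)T^{2/3})$ for general buyers. Both results require independent values whose distributions never change.

**Changing Demand.** Weather, fashion and competition move the values of all of a day's buyers together. Such uncertainty is a classical reason for lowering the price of an unsold item [Laz86]. With one offer per day it does not make learning harder: Kleinberg and Leighton [KL03] obtain $\widetilde O(T^{2/3})$ regret even for adversarial values. With two buyers in a fixed order, however, every algorithm has $\Omega(T)$ regret [SW24, Theorem 5.1], by a construction from [GKSW24].

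**Random Arrivals.** In that construction the adversary controls the order as well as the values, and the low-order digits of the first value encode the second. In revenue management, buyers are instead assumed to arrive at Poisson times [GvR94]. We ask whether adversarial values can be learned under such arrivals, and at what rate. We determine the rate for every $n\ge2$, up to logarithmic factors.

### 1.1 Model and Results

A day is the time interval $[0,1]$. For each day $t\in[T]$, an oblivious adversary chooses at most $n$ buyers with values in $[0,1]$. Each buyer visits at the points of an independent rate-one Poisson process. The seller chooses a measurable *price path* $p:[0,1]\to[0,1]$. The item is sold at the first visit at which the buyer's value is at least the current price. The seller observes only the revenue $\mathrm{Rev}_t$.

Let $h_t(x)$ be the number of buyers with value at least $x$. Acceptances then form a Poisson process of rate $h_t(p(u))$ at time $u$. Our upper bounds allow any non-increasing *demand curve* $h_t:[0,1]\to[0,n]$. This covers a Poisson stream of buyers whose rate and value distribution are both chosen adversarially each day. If the seller has $k$ units per day, the first $k$ acceptances are sales. We take $k=1$ unless stated otherwise.

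Writing $R_t(p)$ for the expected revenue of path $p$ on day $t$, we define
$$\mathrm{Regret}~:=~\sup_p\sum_{t}R_t(p)-\mathbf E\sum_t\mathrm{Rev}_t .$$

Our first result is a regret bound that does not depend on the market at all.

**Main Result 1** (Informal Theorem 3.1). *For any number of buyers and any inventory $k$, there is an algorithm with regret $\widetilde O(kT^{3/4})$.*

For a single item, we determine the dependence on both $n$ and $T$.

**Main Result 2** (Informal Theorems 3.1, 4.1 and 5.1). *For a single item and every $n\ge2$, the minimax regret is*
$$\widetilde\Theta\big(\min\{n^{1/7}T^{5/7},\ T^{3/4}\}\big).$$

To our knowledge, no sublinear regret bound was known for this problem. Both algorithms solve one convex program in $O(T^{2/7})$ variables per day.

The lower bound shows that the usual $T^{2/3}$ rate of pricing fails already for two buyers. In the hard instances all buyers of a day share one value. Each day's single-buyer revenue curve is therefore half-concave in the sense of [SW24], so that property does not help once the demand varies.

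Our results also apply to the protocol of [SW24] itself when the market is large.

**Main Result 3** (Informal Theorem 6.1). *Suppose $n\ge C\sqrt T$ buyers arrive in a fixed order, with values drawn i.i.d. from a distribution that an adversary changes daily. Then the minimax regret against the best price vector is $\widetilde\Theta(T^{3/4})$.*

We do not determine the rate in this last protocol for smaller $n$. For $k>1$, our benchmark is the best fixed path, which does not react to the remaining inventory.

### 1.2 Techniques

**Time-Concavity.** Sorting a path into decreasing order never lowers its revenue. A decreasing path on a grid of $K$ prices is described by the time it spends at each price, and its revenue is concave in these times for every demand curve. We call this *time-concavity*. Unlike concavity in the quantile space, it holds in coordinates that the seller knows and that are the same on all days.

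The $\widetilde O(K^{3/2}\sqrt T)$ regret bound for convex bandits [BJLR26], together with the discretization loss $T/K$, now gives $\widetilde O(T^{4/5})$. The optimal rates require replacing $K^{3/2}$ by $K$ and by $n^{1/4}K^{3/4}$.

**Any Number of Buyers.** We organize the prices in a binary tree and explore at all nodes simultaneously. A node with $m$ prices moves about a $1/m$ fraction of the time of its expensive half to its cheap half. Lowering a price by $m/K$ loses at most $m/K$, so each level of the tree costs $O(1/K)$. A logarithmic barrier that gives this node weight $m$ controls the variance.

**A Bounded Number of Buyers.** For smaller $n$ we use mean-zero perturbations, whose cost is of second order. We cut the day into short blocks and, in each block, hold one randomly chosen price for extra time. These perturbations are too large for a linear approximation of the revenue. We remove the resulting bias with a polynomial kernel.

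**Lower Bound.** We slightly raise the value on one-buyer days and lower it on two-buyer days. The immediate effects on the sale rate cancel, but the revenue changes. Holding the affected price for time $\theta$ gains about $\epsilon\theta$ and reveals only $(\epsilon\theta)^2$ information.

We hide one such price in each of about $1/\theta$ windows, among $\theta/\epsilon$ candidates. Testing one candidate per window costs $n\theta^2$ per day, and the search takes $1/(\theta\epsilon^3)$ days. Setting $n\theta^2=\epsilon$ and $T=1/(\theta\epsilon^3)$ gives regret $\epsilon T=n^{1/7}T^{5/7}$.

### 1.3 Further Related Work

**Pricing with Unknown Demand.** The papers [BZ09, WDY14] learn one fixed demand curve during a long season. The paper [ZWL26] allows adversarial inventories, with stochastic demand and one price per round. For correlated agents who face simultaneous prices, [CLM26] obtains $\widetilde O(T^{3/4})$ regret for a constant number of agents and i.i.d. days. For adversarial profit maximization in bilateral trade, [BDFL26] obtains $\widetilde O(T^{2/3})$.

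**Origins of the Tools.** Time spent at each price is a classical variable in fluid relaxations [GvR94]. Poisson sampling is used in [DRY11] to make coverage objectives concave, and time-concavity is an instance of the same phenomenon. We combine one-point gradient estimates [FKM05] with self-concordant regularization [AHR08]. Adding entropy to a logarithmic barrier follows [BCL18], and higher-order kernels come from [PT90, BP16]. Our multi-scale noise resembles the tree mechanism for private prefix sums [DNPR10]. Hiding a slightly better price among many goes back to [KL03].

## 2 Time-Concavity

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We assume that $T$ exceeds an absolute constant. Tildes hide powers of $\log T$.

### 2.1 From Price Paths to a Concave Function

Let $\phi(x):=\frac1k\mathbf E\min\{k,\mathrm{Poisson}(x)\}$. Its derivative $\frac1k\Pr[\mathrm{Poisson}(x)<k]$ is positive and decreasing. So $\phi$ is increasing and concave, with values in $[0,1]$. For $k=1$ we have $\phi(x)=1-e^{-x}$.

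**Lemma 2.1.** *For a demand curve $h$ and a path $p$, let $\Lambda_p(y):=\int_0^1h(p(u))\mathbf 1[p(u)\ge y]\,du$. Then*
$$R(p)~\le~\overline R(p):=k\int_0^1\phi(\Lambda_p(y))\,dy,$$
*with equality if $p$ is non-increasing.*

*Proof.* Run the acceptance process for the whole day. The number of acceptances at price at least $y$ is Poisson with mean $\Lambda_p(y)$. Hence $\overline R(p)$ is the expected sum of the $k$ highest accepted prices. The revenue is the sum of the first $k$, and these are the highest when $p$ is non-increasing. ∎

Let $K$ be a power of two and let $\Delta$ be the probability simplex in $\mathbb R^K$. *Playing* $\tau\in\Delta$ means posting price $1-j/K$ for time $\tau_j$, for $j=1,\dots,K$ in order. Put $h_j:=h(1-j/K)$, so that $h_1\le\dots\le h_K$. By Lemma 2.1, the expected revenue divided by $k$ is
$$f(\tau)=\frac1K\sum_{j=1}^{K-1}\phi(\Lambda_j(\tau)),\qquad\text{where}\quad\Lambda_j(\tau):=\sum_{i\le j}h_i\tau_i. \tag{1}$$
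This function is concave. Write $f_t$ for the function of day $t$, and let $\Delta^\circ:=\{\tau\in\Delta:\min_j\tau_j\ge K^{-2}\}$.

**Lemma 2.2.** *For every path $p$ there is $\tau^*\in\Delta^\circ$ with $f_t(\tau^*)\ge R_t(p)/k-2/K$ for all $t$.*

*Proof.* Round $p$ down to the grid, obtaining $p'$. Then $\Lambda_{p'}(y-1/K)\ge\Lambda_p(y)$, so $\overline R(p')\ge\overline R(p)-k/K$. Let $\tau$ record the time that $p'$ spends at each price, so that $kf(\tau)=\overline R(p')$. Mix $\tau$ with the uniform vector, giving the latter weight $1/K$. By concavity this loses at most $1/K$. None of these steps depends on $h$. ∎

### 2.2 The Regularized Leader

Let $\mathcal Z:=\{z\in\mathbb R^K:\sum_jz_j=0\}$, and let $\Psi$ be a self-concordant function on the positive orthant. Define
$$\|z\|_\tau^2:=z^\top\nabla^2\Psi(\tau)z,\qquad \|g\|_{\tau,*}:=\max\{\langle g,z\rangle:z\in\mathcal Z,\ \|z\|_\tau\le1\}.$$
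Both algorithms build gradient estimates $\hat g_t$ and compute
$$\tau_t:=\arg\min_{\tau\in\Delta^\circ}\ \Psi(\tau)-\eta\sum_{s<t}\langle\hat g_s,\tau\rangle. \tag{2}$$
We use the following standard bound (see [AHR08]).

**Lemma 2.3.** *Suppose $\Psi$ varies by at most $A\le T/4$ on $\Delta^\circ$, and $\|\hat g_t\|_{\tau_t,*}^2\le V$ for all $t$. With $\eta=\sqrt{A/(VT)}$, every $\tau^*\in\Delta^\circ$ satisfies*
$$\sum_t\langle\hat g_t,\tau^*-\tau_t\rangle\le2\sqrt{AVT}.$$

*Proof.* Let $\Phi_t$ be the objective in (2). A self-concordant function exceeds its linearization at $\tau_t$ by at least $x-\ln(1+x)$, where $x=\|\tau-\tau_t\|_{\tau_t}$ [Nes04, Theorem 4.1.7]. For $\alpha:=\eta\sqrt V\le1/2$ and $x\ge 0$, we have $\alpha x-x+\ln(1+x)\le\alpha^2$. First-order optimality of $\tau_t$ therefore gives
$$\Phi_{t+1}(\tau_{t+1})\ge\Phi_t(\tau_t)-\eta\langle\hat g_t,\tau_t\rangle-\eta^2V.$$
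Sum over $t$ and use $\Phi_{T+1}(\tau^*)\ge\Phi_{T+1}(\tau_{T+1})$. ∎

## 3 Any Number of Buyers

In this section the demand curves are arbitrary, and the algorithm is given no bound on them.

**Theorem 3.1.** *For every inventory $k$, there is an algorithm with regret $O(kT^{3/4}\log^2T)$.*

### 3.1 The Price Tree

Let $d:=\log_2K$, and consider the binary tree of dyadic intervals $I\subseteq[K]$. An internal node $I$ has an expensive half $I^-$ and a cheap half $I^+$. Write $\tau(I):=\sum_{j\in I}\tau_j$, and write $\tau_I$ for $\tau$ with the coordinates outside $I$ set to zero.

Our regularizer is the self-concordant function
$$\Psi(\tau):=-\sum_{I\ne[K]}|I|\ln\tau(I).$$
It varies by at most $A:=2dK\ln K$ on $\Delta^\circ$. With $r_I(z):=z(I)/\tau(I)$, its local norm is $\|z\|^2_\tau=\sum_{I\ne[K]}|I|\,r_I(z)^2$.

For every internal node define
$$D_I:=\frac{\tau(I^-)}{2|I|}\left(\frac{\tau_{I^+}}{\tau(I^+)}-\frac{\tau_{I^-}}{\tau(I^-)}\right),\qquad c_I(z):=2|I|\big(r_I(z)-r_{I^-}(z)\big).$$
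The vector $D_I$ moves a $1/(2|I|)$ fraction of the time of $I^-$ to $I^+$.

If $j$ lies in the child $I'$ of $I$, then coordinate $j$ of $c_I(z)D_I$ equals $\tau_j(r_{I'}(z)-r_I(z))$. These terms telescope along the path from the root to $j$, which gives
$$z=\sum_Ic_I(z)D_I\qquad\text{for all }z\in\mathcal Z. \tag{3}$$

Let $b:=16\ln K$, and let $\varrho$ be the probability density on $[0,1]$ proportional to $e^{-b|x-1/2|}$.

> **Algorithm 1.** On each day $t$:
> 1. Compute $\tau_t$ by (2), and form $D_I$ and $c_I$ at $\tau_t$.
> 2. Draw $\xi_I\sim\varrho$ independently for all internal nodes. Play $Y_t:=\tau_t+\sum_I\xi_ID_I$.
> 3. Define $\hat g_t$ by $\langle\hat g_t,z\rangle:=\frac{b\,\mathrm{Rev}_t}{k}\sum_I\mathrm{sgn}(\xi_I-\frac12)\,c_I(z)$.

The internal nodes containing any $j$ satisfy $\sum_{I\ni j}1/(2|I|)\le1/2$. Hence $Y_t\ge\tau_t/2$ and $Y_t\in\Delta$.

The next lemma says that exploring at all nodes at once is cheap.

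**Lemma 3.2.** *For any $\xi_I\in[0,1]$, the point $Y=\tau+\sum_I\xi_ID_I$ satisfies $\langle\nabla f(Y),\tau-Y\rangle\le d/K$.*

*Proof.* Write $\Lambda_j=\Lambda_j(Y)$. By (1), $\partial_if(Y)=\frac{h_i}K\sum_{l=i}^{K-1}\phi'(\Lambda_l)$. For $i<j$ we have $h_i\le h_j$, and $\phi'$ is decreasing. So
$$\partial_if(Y)-\partial_jf(Y)\le\frac{j-i}K\,h_i\,\phi'(\Lambda_i).$$
Using $j-i\le|I|$ and $\tau_i\le2Y_i$, and then concavity of $\phi$, we get
$$-\xi_I\langle\nabla f(Y),D_I\rangle~\le~\frac1K\sum_{i\in I^-}Y_ih_i\,\phi'(\Lambda_i)~\le~\frac1K\sum_{i\in I^-}\big(\phi(\Lambda_i)-\phi(\Lambda_{i-1})\big).$$
The nodes of one level contribute at most $1/K$ in total, and there are $d$ levels. ∎

### 3.2 $\widetilde O(T^{3/4})$ Regret: Proof of Theorem 3.1

Fix $\tau^*\in\Delta^\circ$ and a day, and condition on the past.

*Variance.* For $z\in\mathcal Z$, Cauchy–Schwarz gives
$$|\langle\hat g,z\rangle|\le6b\sum_{I\ne[K]}|I|\,|r_I(z)|\le6b\sqrt{dK}\,\|z\|_\tau .$$
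So we may take $V:=36b^2dK$.

*Bias.* We have $\varrho'(x)=-b\,\mathrm{sgn}(x-\frac12)\varrho(x)$ and $\varrho(0)=\varrho(1)\le bK^{-8}$. Integration by parts in $\xi_I$ gives
$$\Big|\mathbf E\big[b\,\mathrm{sgn}(\xi_I-\tfrac12)f(Y)\big]-\mathbf E\langle\nabla f(Y),D_I\rangle\Big|\le bK^{-8}.$$
Also $|c_I(\tau^*-\tau)|\le4K^3$, because $\tau\in\Delta^\circ$. By (3), the expectations of $\langle\hat g,\tau^*-\tau\rangle$ and $\langle\nabla f(Y),\tau^*-\tau\rangle$ differ by $O(1/K)$.

*Regret.* Concavity and Lemma 3.2 give
$$f(\tau^*)-\mathbf Ef(Y)~\le~\mathbf E\langle\nabla f(Y),\tau^*-Y\rangle~\le~\mathbf E\langle\hat g,\tau^*-\tau\rangle+O(d/K).$$
Sum over the days and apply Lemmas 2.2 and 2.3. The regret divided by $k$ is
$$O\big(K\sqrt T\log^{5/2}K+(T/K)\log K\big).$$
Taking $K=\Theta(T^{1/4}/\log T)$ proves the theorem. ∎

## 4 At Most $n$ Buyers

We now improve the bound for a single item when the market is small.

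**Theorem 4.1.** *If $k=1$ and all demand curves are bounded by a known $n\in[1,T^{1/4}]$, there is an algorithm with regret $\widetilde O(n^{1/7}T^{5/7})$.*

Let $K$ be the smallest power of two that is at least $(T^2/n)^{1/7}$. Then $K\ge n$. In this section we use
$$\Psi(\tau):=\sum_j(K\tau_j\ln\tau_j-\ln\tau_j).$$
Each summand has second derivative $K/x+1/x^2$ and third derivative of absolute value $K/x^2+2/x^3$, so $\Psi$ is self-concordant. It varies by at most $A:=3K\ln K$ on $\Delta^\circ$, and
$$\|g\|_{\tau,*}^2\le\sum_j\min\{\tau_j^2,\tau_j/K\}\,g_j^2. \tag{4}$$

### 4.1 $\widetilde O(n^{1/7}T^{5/7})$ Regret: Proof of Theorem 4.1

The main sub-routine is a random perturbation $D$ together with a decoding vector $W$. We construct them in Section 4.2.

**Lemma 4.2.** *Given $\tau\in\Delta^\circ$, one can sample $(D,W)\in\mathcal Z\times\mathbb R^K$ with $\mathbf ED=0$ and $D\ge-\tau/4$, such that the following hold for every demand curve bounded by $n$.*

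1. *$\mathbf E[\langle g,D\rangle\langle W,z\rangle]=\langle g,z\rangle$ for all $g\in\mathbb R^K$ and $z\in\mathcal Z$.*
2. *Always $|\Lambda_j(D)|\le1+\Lambda_j(\tau)/4$ for all $j$.*
3. *Always $\|W\|^2_{\tau,*}=\widetilde O(\sqrt{nK})$.*
4. *$\sum_je^{-\Lambda_j(\tau)/2}\,\mathbf E[\Lambda_j(D)^2]\le1$.*

Let $P_i$ be the shifted Legendre polynomials on $[0,1]$. They are orthogonal, with $|P_i|\le1$, $\int_0^1P_i^2=1/(2i+1)$ and $|P_i'(0)|=i(i+1)$. For $m:=\lceil C\log K\rceil$, define
$$\kappa(s):=\sum_{i\le m}(2i+1)P_i'(0)P_i(s).$$
Then $|\kappa|\le6m^4$ on $[0,1]$, and $\int_0^1\kappa(s)q(s)\,ds=q'(0)$ for every polynomial $q$ of degree at most $m$.

> **Algorithm 2.** On each day $t$:
> 1. Compute $\tau_t$ by (2), and sample $(D,W)$ by Lemma 4.2.
> 2. Draw $s$ uniformly from $[0,1]$. Play $\tau_t+sD$.
> 3. Set $\hat g_t:=\kappa(s)\,\mathrm{Rev}_t\,W$.

*Proof of Theorem 4.1.* Fix $\tau^*\in\Delta^\circ$ and a day, and condition on the past. By property 3, we may take $V=\widetilde O(\sqrt{nK})$ in Lemma 2.3. Consider the entire function
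$$\Phi(s):=f(\tau+sD)=\frac1K\sum_{j<K}\big(1-e^{-\Lambda_j(\tau)-s\Lambda_j(D)}\big).$$

*Bias.* By property 2, $|\Phi(s)|\le1+e^4$ for complex $|s|\le4$. By Cauchy's estimates, $\Phi$ is within $C4^{-m}$ of its degree-$m$ Taylor polynomial on $[0,1]$. Hence
$$\Big|\int_0^1\kappa(s)\Phi(s)\,ds-\langle\nabla f(\tau),D\rangle\Big|\le Cm^44^{-m}.$$
Moreover, $|\langle W,\tau^*-\tau\rangle|\le\|W\|_{\tau,*}\|\tau^*-\tau\|_\tau=K^{O(1)}$. If the constant in $m$ is large enough, property 1 gives
$$\mathbf E\langle\hat g,\tau^*-\tau\rangle\ge\langle\nabla f(\tau),\tau^*-\tau\rangle-1/K\ge f(\tau^*)-f(\tau)-1/K.$$

*Cost of exploration.* Since $D\ge-\tau/4$, for $s\in[0,1]$ we have $|\Phi''(s)|\le\frac1K\sum_je^{-\Lambda_j(\tau)/2}\Lambda_j(D)^2$. As $\mathbf ED=0$, property 4 gives $\mathbf Ef(\tau+sD)\ge f(\tau)-1/K$.

By Lemmas 2.2 and 2.3, the regret is at most
$$2\sqrt{AVT}+4T/K=\widetilde O\big(n^{1/4}K^{3/4}\sqrt T+T/K\big)=\widetilde O(n^{1/7}T^{5/7}).\qquad∎$$

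### 4.2 Main Sub-Routine: Proof of Lemma 4.2

Let $x_j:=\tau_1+\dots+\tau_j$, so that price $j$ is posted during $S_j:=[x_{j-1},x_j)$. For a dyadic time interval $I\subseteq[0,1)$, define
$$M_I:=1+\frac1K\sum_j\frac1{|I|+\mathrm{dist}(x_j,I)},\qquad b_I:=\sqrt{\frac{\max\{|I|,1/n\}}{KM_I}}.$$
Here $M_I$ measures how fast the price falls near $I$, and $b_I$ is the amount of time that we can afford to move inside $I$.

**The Time Tree.** Start from $[0,1)$. A node $I$ is a leaf if $|I|\le\min\{b_I,1/n\}$, and otherwise it is split into its two halves.

Since $M_I\le2/|I|$, any node of length at most $1/(2nK)$ is a leaf. So all nodes are longer than $1/(4nK)$, and there are at most $d:=\lceil\log_2(4nK)\rceil$ levels.

**Claim 4.3.** *On each level, $\sum_I|I|M_I=O(d)$. The tree has $\widetilde O(\sqrt{nK})$ nodes.*

*Proof.* For $u\in I$ we have $|I|+\mathrm{dist}(x_j,I)\ge\max\{|u-x_j|,1/(4nK)\}$. Integrating the reciprocal over $u$ proves the first statement.

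A level with $|I|>1/n$ has fewer than $n\le\sqrt{nK}$ nodes. On any other level, an internal node has $|I|>b_I$, which means $|I|\sqrt{nKM_I}>1$. By Cauchy–Schwarz, the number of such nodes is at most $\sqrt{nK}\sum_I|I|\sqrt{M_I}=O(\sqrt{nKd})$. The number of leaves exceeds the number of internal nodes by one. ∎

**The Perturbation.** Independently for each node $I$, draw a probability measure $\nu_I$ on $I$:

- if $I$ is internal, $\nu_I$ is uniform on a random half of $I$;
- if $I$ is a leaf, $\nu_I$ is the point mass at a uniformly random point of $I$.

Let $\omega_I:=\nu_I-\mathrm{Unif}(I)$ and $a_I:=\min\{b_I,|I|\}/(4d)$. Define
$$D_j:=\sum_Ia_I\,\omega_I(S_j),\qquad W_j:=\frac1{\tau_j}\sum_I\frac{|I|}{a_I}\,\omega_I(S_j).$$
Each $\omega_I$ has total mass zero and mean zero, so $D\in\mathcal Z$ and $\mathbf ED=0$. Each time lies in at most $d$ nodes, so $D\ge-\tau/4$.

We write $\omega_I(F):=\int F\,d\omega_I$. Let $H$ be the non-decreasing function equal to $h_j$ on $S_j$. Let $H_x:=H\cdot\mathbf 1_{[0,x)}$ and $\Lambda(x):=\int_0^xH$. Then
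$$\Lambda_j(\tau)=\Lambda(x_j),\qquad\Lambda_j(D)=\sum_Ia_I\,\omega_I(H_{x_j}).$$

**Property 1.** Let $F$ and $Z$ take the values $g_j$ and $z_j/\tau_j$ on $S_j$. By independence,
$$\mathbf E[\langle g,D\rangle\langle W,z\rangle]=\sum_I|I|\,\mathbf E[\omega_I(F)\,\omega_I(Z)].$$
Reveal a uniform point $U\in[0,1)$ by walking down the tree and then revealing its position in its leaf. By the law of total covariance, the right side equals $\mathrm{Cov}(F(U),Z(U))$. This is $\langle g,z\rangle$, since $\int Z=0$.

**Property 2.** For an internal node, $\omega_I$ has density $\pm1/|I|$. So the internal nodes contribute at most $\Lambda_j(\tau)/4$ in absolute value. For a leaf, $a_I\le1/(4dn)$ and $|\omega_I(H_x)|$ is at most the oscillation of $H_x$ on $I$. These oscillations sum to at most $2n$, so the leaves contribute at most $1$.

**Property 3.** We have $\omega_I(S_j)=0$ unless an endpoint of $S_j$ lies in the interior of $I$. For each $j$, this leaves at most $2d$ nodes. By (4) and Cauchy–Schwarz,
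$$\|W\|_{\tau,*}^2\le2d\sum_I\frac{|I|^2}{a_I^2}\,\beta_I,\qquad\beta_I:=\sum_j\min\Big\{1,\frac1{K\tau_j}\Big\}\,\omega_I(S_j)^2.$$

If $|I|\le b_I$, then $|I|/a_I=4d$ and $\beta_I\le4$. By Claim 4.3, these nodes contribute $\widetilde O(\sqrt{nK})$.

If $|I|>b_I$, then $I$ is internal. So $|\omega_I(S_j)|\le|S_j\cap I|/|I|$, which gives $\beta_I\le1/(K|I|)$. The summand is then at most $16d^2|I|/(Kb_I^2)\le16d^2n|I|M_I$. By Claim 4.3, these nodes contribute $\widetilde O(n)$, and $n\le\sqrt{nK}$.

**Property 4.** For $I=[l,r)$, define
$$\lambda_I:=\int_IH,\qquad o_I:=\sup_IH-\inf_IH,\qquad \gamma_I:=e^{-\Lambda(l)/2}\min\{1,\lambda_I\}+o_I/n.$$
On each level $\sum_I\gamma_I\le4$. Indeed, $\sum_I o_I\le n$, and the first terms telescope after using $\min\{1,\lambda\}\le3(1-e^{-\lambda/2})$.

We claim that for every $x\in[0,1]$,
$$e^{-\Lambda(x)/2}\,\omega_I(H_x)^2\,\big(|I|+\mathrm{dist}(x,I)\big)\le\frac{3\gamma_I}{\max\{|I|,1/n\}}. \tag{5}$$
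The left side vanishes for $x\le l$. For $x>l$ there are three cases.

- *Case 1: $|I|>1/n$.* The node is internal. Let $\lambda:=\int_IH_x\le\lambda_I$ and $y:=1+\mathrm{dist}(x,I)/|I|$. Then $|\omega_I(H_x)|\le\lambda/|I|$, and monotonicity of $H$ gives $\Lambda(x)\ge\Lambda(l)+\lambda y$. Now (5) follows from $\lambda^2ye^{-\lambda y/2}\le3\min\{1,\lambda\}$, which holds for $y\ge1$.
- *Case 2: $|I|\le1/n$ and $x\ge r$.* Here $|\omega_I(H_x)|\le o_I$, $o_I|I|\le1$ and $\Lambda(x)\ge o_I(x-r)$. So the left side is at most $2o_I\le2n\gamma_I$.
- *Case 3: $|I|\le1/n$ and $x<r$.* Here $|\omega_I(H_x)|\le\sup_IH\le n$. Also $|I|\sup_IH\le\lambda_I+o_I/n$ and $\lambda_I\le1$. So the left side is at most $n\gamma_I$.

By independence, (5), and the definitions of $M_I$ and $b_I$,
$$\sum_je^{-\Lambda_j(\tau)/2}\,\mathbf E[\Lambda_j(D)^2]\le\sum_I\frac{3\gamma_I\,a_I^2KM_I}{\max\{|I|,1/n\}}\le\frac3{16d^2}\sum_I\gamma_I\le1.\qquad∎$$

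## 5 Matching Regret Lower Bound

We show that the better of the two algorithms is optimal up to logarithmic factors.

**Theorem 5.1.** *For a single item and at most $n\ge2$ buyers per day, every algorithm has regret*
$$\Omega\left(\min\left\{\frac{n^{1/7}T^{5/7}}{\log^{3/7}n},\ \frac{T^{3/4}}{\sqrt{\log T}}\right\}\right).$$
*This holds even if the days are i.i.d. and the seller also observes the time of sale.*

**Proof Overview.** We first build a distribution over days for which a linear markdown is optimal. Under this distribution it is costly to dwell on a price or to post prices out of order. We then plant *needles*, which are small changes that favor particular prices. Dwelling and reordering turn out to be the only ways to detect them.

### 5.1 The Base Distribution

A day of *type* $(\ell,s)$, with $s\in[0,1]$, has $\ell$ buyers of common value $1-s/2$. Raising a price below $1/2$ to $1/2$ does not change the time of sale and cannot lower the revenue. So we may assume that $p(u)=1-z(u)/2$ with $z(u)\in[0,1]$.

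Let $m$ be the distribution of $z(u)$ for uniform $u$. Let $\pi$ be Lebesgue measure on $[0,1]$ plus a unit atom at $1$. For type $(\ell,s)$, the quantity in Lemma 2.1 is
$$\overline R_{\ell,s}(z)=\frac12\int_{[s,1]}\big(1-e^{-\ell\,m[s,y]}\big)\,\pi(dy). \tag{6}$$

Let $A_\ell(x):=\int_{[x,1]}\ell e^{-\ell y}\pi(dy)=e^{-\ell x}+(\ell-1)e^{-\ell}$. Let $\mu_\ell$ be the measure on $[0,1]$ with an atom of mass $1/(\ell A_\ell(0))$ at $0$ and with density
$$\big(e^{\ell s}A_\ell(s)\big)^{-2}=\big(1+(\ell-1)e^{-\ell(1-s)}\big)^{-2}.$$
Its total mass is at most $2$, and its density is at least $1/4$ on $[0,1/2]$. It is chosen so that $\int_{[0,x]}e^{\ell s}\mu_\ell(ds)=1/(\ell A_\ell(x))$. By Fubini's theorem, every probability measure $m$ therefore satisfies
$$\iint_{s\le y}\ell e^{-\ell(y-s)}\,m[s,y]\ \mu_\ell(ds)\,\pi(dy)=1/\ell.$$

Put $\delta(s,y):=m[s,y]-(y-s)$ and $\psi(x):=e^{-x}-1+x\ge0$. Compare $z$ with the linear path $\mathrm{id}(u)=u$. The last identity cancels the first-order term, and we obtain
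$$G_\ell:=\int\big(\overline R_{\ell,s}(\mathrm{id})-\overline R_{\ell,s}(z)\big)\mu_\ell(ds)=\frac12\iint_{s\le y}e^{-\ell(y-s)}\,\psi\big(\ell\delta(s,y)\big)\,\mu_\ell(ds)\,\pi(dy). \tag{7}$$

Let $L$ be the largest power of two that is at most $\min\{n,T^{1/4}/\sqrt{\log_2T}\}$, and let $\lambda:=\log_2L\ge1$. The *base distribution* gives the types $(\ell,\cdot)$ the measure $\mu_\ell/8$ for $\ell=1,2$, and the measure $\mu_\ell/(8\lambda)$ for $\ell=4,8,\dots,L$. With the remaining probability there are no buyers. Type $(1,0)$ has probability $1/8$.

Let $R^*$ be the expected revenue of $\mathrm{id}$ under this distribution, and let $R^*-G(z)$ be that of $z$. Then $G(z)$ is the weighted sum of the $G_\ell$ plus the expected sorting loss $\overline R-R$. All these terms are non-negative.

### 5.2 The Cost of Exploration

Partition $[1/4,1/2)$ into half-open *cells* of length $\epsilon$, a power of two chosen later. We first bound the cost of dwelling in a cell.

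**Lemma 5.2.** *There is an absolute constant $C_1\ge1$ such that, whenever $8\epsilon\le\bar\theta\le1/(2L)$, the cells $J$ satisfy*
$$\sum_{J:\ m(J)>\bar\theta}m(J)^2\le\frac{C_1\lambda}{L\bar\theta}\,G(z).$$

*Proof.* Let $\chi(x):=\min\{x^2,|x|\}$. Then $\psi\ge\chi/3$ and $\chi(a-b)\le4\chi(a)+4\chi(b)$. Also $\chi$ is superadditive on $[0,\infty)$.

Fix $\ell$ and $r\in[2\epsilon,1/(8\ell)]$. In (7), keep the pairs $(s,y)$ and $(s,y+r)$ with $y\in[1/8,1/2]$ and $s\in[y-1/(8\ell),y]$. On these pairs, the exponential and the density are bounded below by constants. Since $\delta(s,y+r)-\delta(s,y)=m(y,y+r]-r$, we get
$$G_\ell\ge\frac c\ell\int_{1/8}^{1/2}\chi\big(\ell\,(m(y,y+r]-r)\big)\,dy.$$

If $(y,y+r]$ contains cells of mass at least $2r$, then $m(y,y+r]-r$ is at least half their total mass. Each cell lies in $(y,y+r]$ for a set of $y$ of measure at least $r/2$. Superadditivity now gives
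$$G_\ell\ge c\,\ell r\sum_{J:\ 2r\le m(J)\le1/\ell}m(J)^2.$$

Apply this with $r=\bar\theta/4$ for $\ell=L$, and with $r=1/(8\ell)$ for each $\ell<L$. The resulting ranges cover $(\bar\theta,1]$, and in each case $\ell r\ge L\bar\theta/4$. The lemma follows from $\sum_\ell G_\ell\le8\lambda G(z)$. ∎

Next we bound the cost of reordering. Let $Y(u):=|\{u'<u:z(u')>z(u)\}|$ be the time spent at lower prices before time $u$.

**Lemma 5.3.** $\int_0^1Y(u)^2\,du\le C\,G(z)$.

*Proof.* Call $(u',u)$ an inversion if $u'<u$ and $z(u')>z(u)$. Define
$$B:=\iint_{\text{inversions}}\big(z(u')-z(u)\big)\,du'\,du,\qquad E:=\int_0^1\delta(0,y)^2\,dy.$$
On days of type $(1,0)$ every visit is an acceptance. The event of exactly two visits shows that the sorting loss of this type is at least $B/(2e)$. The atom of $\mu_1$ in (7) gives $G_1\ge E/(6e)$. Hence $B+E\le CG(z)$.

Let $\rho(u):=|\{u':z(u')<z(u)\}|+|\{u'<u:z(u')=z(u)\}|$ be the rank of time $u$. It is uniformly distributed, and $z=z^\uparrow\circ\rho$ almost everywhere, where $z^\uparrow$ is the quantile function of $m$. We have $\int(z-\rho)^2=E$, since both sides equal the integral of $2|y-x|$ over the region between the graph of $z^\uparrow$ and the diagonal.

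The measure of the inversions that start at $u$, minus the measure of those that end at $u$, is $\rho(u)-u$. So every bounded $F$ satisfies
$$\iint_{\text{inversions}}\big(F(u')-F(u)\big)\,du'\,du=\int F(u)\big(\rho(u)-u\big)\,du.$$

Let $S:=\int(\rho(u)-u)^2du$. For $F=\rho$, the right side equals $S/2$. The left side is at least $\frac12\int Y^2$, because the times inverted with $u$ occupy ranks above $\rho(u)$ of total measure $Y(u)$. Thus $\int Y^2\le S$.

For $F=z$, Cauchy–Schwarz gives $B\ge S/2-\sqrt{ES}\ge S/4-E$. Therefore $\int Y^2\le4(B+E)$. ∎

### 5.3 Hidden Needles

For a cell $J=[a,a+\epsilon)$, let $\zeta_J$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Planting a *needle* at $J$ adds the density $\zeta_J/32$ to the types $(1,\cdot)$ and the density $-\zeta_J/64$ to the types $(2,\cdot)$. Planting needles at distinct cells yields a probability distribution, and their effects on the revenue add.

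**Lemma 5.4.** *Fix a path $z$ and any needles at other cells. Planting a needle at $J$ changes the expected revenue by at most $2\epsilon\,m(J)$. The KL divergence from the old law of the feedback to the new one is at most $C\epsilon^2q_J(z)$, where*
$$q_J(z):=m(J)^2+\int_{\{u:\,z(u)\in J\}}Y(u)^2\,du.$$

*Proof.* Let $X_s(u):=|\{u'\le u:z(u')\ge s\}|$. Under type $(\ell,s)$, the item is unsold at time $u$ with probability $e^{-\ell X_s(u)}$. With $\varphi(x):=2e^{-x}-e^{-2x}$, the needle changes the overall probability of this event by
$$\Gamma(u)=\frac1{64}\int_a^{a+\epsilon/2}\big(\varphi(X_s(u))-\varphi(X_{s+\epsilon/2}(u))\big)\,ds.$$

We have $|\varphi''|\le2$ and $\varphi'(0)=0$, so $|\varphi'(x)|\le2x$. The identity $\varphi'(0)=0$ is the cancellation that hides the needle. The two arguments of $\varphi$ differ by at most $m(J)$, and $X_s'(u)=\mathbf 1[z(u)\ge s]$. For almost every $u$ there are three cases.

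- If $z(u)<a$, then $\Gamma'(u)=0$.
- If $z(u)\ge a+\epsilon$, then both indicators equal one, so $|\Gamma'(u)|\le\epsilon\,m(J)$.
- If $z(u)\in J$, then both arguments are at most $Y(u)+m(J)$, so $|\Gamma'(u)|\le\epsilon\,(Y(u)+m(J))$.

Also $|\Gamma(1)|\le\epsilon\,m(J)$. The revenue changes by at most $\int|\Gamma'|\le2\epsilon\,m(J)$.

The feedback is determined by the time of sale. Because of type $(1,0)$, both the density of this time and the probability of no sale are at least $1/(8e)$. The KL divergence is at most the chi-square divergence, which is at most $8e\big(\Gamma(1)^2+\int(\Gamma')^2\big)\le C\epsilon^2q_J(z)$. ∎

Let $c_0:=2^{-14}$, and let $c_1$ be a sufficiently small absolute constant. We choose the parameters as follows:

- $\epsilon$ is the largest power of two that is at most $c_1\big(L/(\lambda^3T^2)\big)^{1/7}$;
- $\theta$ is the largest power of two with $L\theta^2\le c_0\epsilon$;
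- $\bar\theta:=\sqrt{4C_1\lambda\epsilon/L}$.

The choice of $L$ gives $\lambda L\epsilon\le c_1$. For small $c_1$, it follows that $8\epsilon\le\theta\le\bar\theta\le1/(2L)$.

Partition $[1/4,1/2)$ into *windows* of length $\theta$. Independently for each window, leave it empty with probability $1/2$, and otherwise plant a needle at a uniformly random cell in it. Let $\Sigma$ be the set of needle cells. Given $\Sigma$, the days are i.i.d.

Define the non-decreasing path $z_\Sigma$ as follows. If $u$ lies in a window with a needle, $z_\Sigma(u)$ is the midpoint of that needle's cell. Otherwise $z_\Sigma(u)=u$.

**Lemma 5.5.** *On average over $\Sigma$, the expected revenue of $z_\Sigma$ is at least $R^*+c_0\epsilon$.*

*Proof.* This path has no sorting loss, and $|\delta(s,y)|\le2\theta$. We have $\psi(x)\le x^2$ for $|x|\le1$, and
$$\iint_{s\le y}e^{-\ell(y-s)}\mu_\ell(ds)\,\pi(dy)=\frac1\ell\int e^{\ell s}A_\ell(s)\,\mu_\ell(ds)\le\frac2\ell.$$
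So (7) gives $G_\ell\le4\ell\theta^2$. Hence $G(z_\Sigma)\le L\theta^2\le c_0\epsilon$.

By (6), a needle at $J=[a,a+\epsilon)\in\Sigma$ adds revenue
$$\frac1{128}\int\pi(dy)\int_a^{a+\epsilon/2}\big(\varphi(m[s+\tfrac\epsilon2,y])-\varphi(m[s,y])\big)\,ds,$$
where empty intervals have mass zero. The integrand is non-negative because $\varphi$ is decreasing.

At the atom $y=1$, the two arguments differ by $\theta$ and lie in $[1/2,3/4]$, where $|\varphi'|\ge1/4$. So each needle adds at least $2^{-10}\epsilon\theta$. The expected number of needles is $1/(8\theta)$, which gives a total of at least $2c_0\epsilon$. ∎

### 5.4 Needles Cannot Be Found Cheaply: Proof of Theorem 5.1

Let $z_t$ be the algorithm's path on day $t$, with distribution $m_t$. Expectations below include the randomness of $\Sigma$. Define
$$N_J:=\sum_t\min\{m_t(J),\bar\theta\},\qquad\mathcal N:=\mathbf E\sum_{J\in\Sigma}N_J,\qquad\mathcal G:=\mathbf E\sum_tG(z_t).$$

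With our choice of $\bar\theta$, Lemma 5.2 reads
$$\sum_{J:\ m(J)>\bar\theta}m(J)^2\le\frac{\bar\theta}{4\epsilon}\,G(z). \tag{8}$$
In particular, $2\epsilon\sum_{J:\,m(J)>\bar\theta}m(J)\le G(z)/2$. By Lemmas 5.4 and 5.5, the expected regret against $z_\Sigma$ is at least
$$c_0\epsilon T+\mathcal G/2-2\epsilon\,\mathcal N. \tag{9}$$

We show that (9) is at least $c_0\epsilon T/2$. Since $\mathcal N\le T$, we may assume $\mathcal G\le4\epsilon T$. Let $Q_J:=\mathbf E\sum_tq_J(z_t)$. By (8) and Lemma 5.3,
$$\sum_JQ_J\le\bar\theta T+\frac{\bar\theta}{4\epsilon}\mathcal G+C\mathcal G\le C\bar\theta T.$$

Fix a cell $J$. Compare the history conditioned on $J$'s window being empty with the history conditioned on $J\in\Sigma$. The other windows have the same law in both cases. The first event has probability $1/2$, so conditioning on it at most doubles the expectation of a non-negative variable.

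By the chain rule and Lemma 5.4, the KL divergence from the first history to the second is thus at most $C\epsilon^2Q_J$. Since $0\le N_J\le\bar\theta T$, Pinsker's inequality gives
$$\mathbf E[N_J\mid J\in\Sigma]\le2\,\mathbf EN_J+C\bar\theta T\epsilon\sqrt{Q_J}.$$

Multiply by $\Pr[J\in\Sigma]=\epsilon/(2\theta)$ and sum over the fewer than $1/\epsilon$ cells. Using $\sum_JN_J\le T$ and Cauchy–Schwarz,
$$\frac{\mathcal N}T\le\frac\epsilon\theta+C\,\frac{\bar\theta}\theta\sqrt{\epsilon^3\bar\theta T}\le C\sqrt{L\epsilon}+C\big(\lambda^{3}\epsilon^{7}T^2/L\big)^{1/4}\le C\big(c_1^{1/2}+c_1^{7/4}\big).$$
This is at most $c_0/4$ for small $c_1$. So the expected regret is at least
$$c_0\epsilon T/2=\Omega\big(L^{1/7}T^{5/7}/\lambda^{3/7}\big).$$
Substituting $L$ gives the stated bound. By averaging, the same bound holds for some fixed $\Sigma$, and also for some fixed sequence of days. ∎

## 6 Many Buyers in a Fixed Order

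We return to the protocol of [SW24]. The seller posts $(p_1,\dots,p_n)$, and the first buyer $i$ with $v_i\ge p_i$ pays $p_i$. On day $t$ the values are i.i.d. from a distribution $\mathcal D_t$ on $[0,1]$, chosen by an oblivious adversary. The benchmark is the fixed price vector with the largest total expected revenue.

**Theorem 6.1.** *In this protocol there is an algorithm with regret $\widetilde O(T^{3/4}+T/\sqrt n)$. If $n\ge C\sqrt T$, every algorithm has regret $\Omega(T^{3/4}/\sqrt{\log T})$.*

*Proof of the upper bound.* We may assume $n\ge16\ln T$. Let $n':=n-2\sqrt{n\ln T}$.

Run Algorithm 1, and on each day simulate a Poisson process of rate $n'$. Offer buyer $i$ the price of the path at the $i$-th point. Offer any remaining buyers price $1$, and report a sale at that price to the algorithm as no sale. With probability at least $1-1/T$, no day has more than $n$ points. Apart from that failure event, this simulates the demand curves $n'q_t$, where $q_t(y):=\Pr_{v\sim\mathcal D_t}[v\ge y]$.

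It remains to compare the benchmarks. Fix a price vector and a day, and let
$$\Pi(y):=\prod_{i:\,p_i\ge y}(1-q(p_i)),\qquad S(y):=\sum_{i:\,p_i\ge y}q(p_i).$$
As in Lemma 2.1, the vector earns at most $\int_0^1(1-\Pi(y))\,dy$.

Let $\alpha:=n^{-1/2}$. Consider the non-increasing path $p$ that spends time $(1-\alpha)/n$ at each $p_i$ and spreads time $\alpha$ uniformly over $[0,1]$. With $1-\alpha':=(1-\alpha)n'/n$, it has
$$\Lambda_p(y)=(1-\alpha')S(y)+\alpha n'\int_y^1q.$$

Since $q(p_i)\le q(y)$ when $p_i\ge y$, we have $e^{-S(y)}\le\Pi(y)^{1-q(y)}$. We apply the inequality $x^{1-a}\le x+a$, valid for $x,a\in[0,1]$, twice:
$$e^{-\Lambda_p(y)}\le\Pi(y)+\alpha'+q(y)\,e^{-\alpha n'\int_y^1q}.$$
Integrating over $y$ shows that the path loses at most $\alpha'+1/(\alpha n')=O(\sqrt{\log T/n})$ per day. Theorem 3.1 now gives the bound.

*Proof of the lower bound.* Use the construction of Section 5, where now $L=\Theta(T^{1/4}/\sqrt{\log T})$. Replace type $(\ell,s)$ by the distribution that has value $1-s/2$ with probability $1-e^{-\ell/n}$, and value $0$ otherwise.

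Raising prices below $1/2$ to $1/2$ loses neither revenue nor information about the first accepting buyer. A price vector then acts exactly like a path that is constant on $n$ equal time slots. So Section 5.4 gives regret at least $c_0\epsilon T/2$ against the price path $p$ of $z_\Sigma$.

Let $p'\le p$ take on each slot the value of $p$ at the slot's right end. Couple the two paths through the buyers' visits. If $p$ sells at time $U$, then $p'$ earns at least $p'(U)$. As $U$ has density at most $L$, the expected loss is at most $L\int(p-p')\le L/n$. Since $L/\epsilon=O(\sqrt T)$, this is at most $c_0\epsilon/4$ for $n\ge C\sqrt T$. The regret against the price vector $p'$ is therefore at least $c_0\epsilon T/4$. ∎

## References

- [AHR08] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT 2008.
- [BCL18] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.
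- [BDFL26] J. Brüstle, S. Di Gregorio, F. Fusco, S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173.
- [BJLR26] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- [BP16] F. Bach, V. Perchet. Highly-smooth zero-th order online optimization. COLT 2016.
- [BZ09] O. Besbes, A. Zeevi. Dynamic pricing without knowing the demand function. *Operations Research*, 2009.
- [CHMS10] S. Chawla, J. Hartline, D. Malec, B. Sivan. Multi-parameter mechanism design and sequential posted pricing. STOC 2010.
- [CLM26] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
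- [DRY11] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. STOC 2011.
- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.
- [GKSW24] K. Gatmiry, T. Kesselheim, S. Singla, Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. SODA 2024.
- [GvR94] G. Gallego, G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 1994.
- [KL03] R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.
- [Laz86] E. Lazear. Retail pricing and clearance sales. *American Economic Review*, 1986.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [PT90] B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.
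- [SW24] S. Singla, Y. Wang. Bandit sequential posted pricing via half-concavity. EC 2024; arXiv:2312.12794.
- [WDY14] Z. Wang, S. Deng, Y. Ye. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Operations Research*, 2014.
- [ZWL26] M. Zhang, Y. Wang, H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.
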